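\documentclass[12pt]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\hW}{\widehat{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\leqslant_{cx}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\id}{id}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Wasserstein projection under the null]{Gaussian limits for Wasserstein projection in the convex order\\[0.5em] the null case in high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

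\begin{abstract}
The known central limit theorems for the empirical Wasserstein projection in the convex order have variance zero when the marginals are ordered, which is the case needed for testing. For regular marginals, ordered or not, we show that the projection distance is asymptotically linear as soon as its mean is large compared with $n^{-1/2}$. For equal marginals we obtain a non-degenerate Gaussian limit. It holds in every dimension $d\ge5$ for the quadratic cost, and exactly when $d\ge4$ for the $p$-cost with $1<p<2$. The influence function solves a Monge--Amp\`ere variational problem. For a uniform distribution it is the Brenier potential onto the extremal density of the sharp Sobolev inequality. We deduce a test of convex order with standard normal critical values, whose level is asymptotically exact uniformly over all dominated measures.
\end{abstract}
\maketitle

\section{Introduction and main results}

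The distance from a probability $\mu$ on $\R^d$ to the cone $P_{\le\nu}$ of probabilities dominated by $\nu$ in the convex order,
\[
W(\mu,\nu)=W_p(\mu,P_{\le\nu})=\inf_{\eta\cx\nu}W_p(\mu,\eta),
\]
vanishes exactly when $\mu\cx\nu$. It was introduced in \cite{ACJ}, it is a weak optimal transport with barycentric cost \cite{GRST,GJ}, and its dualities are developed in \cite{KR}. Kim, Kim, Ruan and Warren \cite{KKRW} proposed to test the hypothesis $\mu\cx\nu$ with the statistic $\hW=W(\mu_m,\nu_n)$, where $\mu_m,\nu_n$ are empirical measures. Their critical values come from upper bounds on the Wasserstein distance between an empirical measure and its population.

Exact calibration requires a limit law. Following the method of del Barrio and Loubes \cite{dBL}, Ruan \cite{Ruan} proved central limit theorems for the cost $\hW^p$, with variance equal to that of the optimal dual potentials. When $\mu\cx\nu$ the zero potential is optimal, and these limits are degenerate. For $\mu=\nu$ in dimension $d\ge4$ the functional delta method is not available either, since Lipschitz convex functions do not form a Donsker class. To our knowledge no null limit law is known in these dimensions. This article provides one, and it turns out to be Gaussian.

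We take $1<p\le2$, with conjugate exponent $q$, and write $N=(1/m+1/n)^{-1}$. One of $m,n$ may be infinite, so the non-vertex, vertex and double perturbations of \cite{Ruan} are treated together. The marginals are \emph{regular} in the sense of Definition \ref{def:reg}. This covers non-degenerate Gaussian measures, as well as densities bounded above and below on a bounded Lipschitz domain.

Our first result (Theorem \ref{thm:lin}) makes no assumption on the order between $\mu$ and $\nu$, on the dimension, or on uniqueness of potentials. If $\sqrt N\,E\hW\to\infty$, then up to an error $o(N^{-1/2})$ in $L^2$, the variable $\hW-E\hW$ is a sum of independent terms. The condition is clearly necessary for a non-degenerate Gaussian limit. The influence functions are the Brenier potentials from $\mu$ and $\nu$ onto one common measure, the mean law of the normalized displacement of the projection. This object remains meaningful when the population potential is zero.

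The main result (Theorem \ref{thm:clt}) identifies it when $\mu=\nu=\rho\,dx$. If $d\ge4$ and $(p,d)\ne(2,4)$, then
\[
\sqrt N\,\bigl[W(\mu_m,\nu_n)-EW(\mu_m,\nu_n)\bigr]\to\mathcal N\bigl(0,\Var_\mu f_*\bigr)\quad\text{weakly},\qquad \Var_\mu f_*>0,
\]
where $f_*$ is the unique extremal of
\[
\sup\Bigl\{\int\rho^{1-2/d}(\det D^2f)^{1/d}dx:\ f\text{ convex},\ \int|\nabla f|^qd\mu\le1\Bigr\}.
\]
The reason is that sampling noise violates the convex order at small scales everywhere. The cheapest way to repair all the violations at once is a macroscopic contraction, which is deterministic to leading order. If $\mu$ is uniform, then $\nabla f_*$ pushes $\mu$ to a density proportional to $(a+|z|^q)^{-d}$, whatever the shape of the domain (Corollary \ref{cor:unif}).

Convexity of $\hW$ in the first sample then shows that $\mu=\nu$ is asymptotically the least favourable point of the null hypothesis. Theorem \ref{thm:test} gives a studentized statistic $T_n$, computed from the data alone, such that
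\[
\lim_{n\to\infty}\ \sup_{\mu\cx\nu}P(T_n>z_\alpha)=\alpha .
\]
Here $z_\alpha$ is the upper standard normal quantile, and no regularity is asked of $\mu$.

The proofs draw on several earlier ideas. For Gaussian vectors, normal approximation of the length of a projection on a convex set is due to Goldstein, Nourdin and Peccati \cite{GNP}, through the second order Poincar\'e inequality of \cite{Cha}. Here the sample is not Gaussian, and the convex set (studied in \cite{BGMN}) is itself random. We use permutation symmetry instead, through an expansion in the spirit of \cite{DyM}. We pass from one marginal to the other by a form of the backward-forward conjugate relation of \cite{Ruan}, see also \cite{GJ}. The exponent $2/d$ in the rates comes from the entropy of convex functions, as it does for optimal transport \cite{MNW}. In dimension four we need the exact logarithmic factor, and we adapt two proofs of the matching theorem of \cite{AKT}, those of \cite{Tal} and \cite{AST}. The Monge--Amp\`ere functional is identified by the localization method of $\Gamma$-convergence \cite{DM}, with affine invariance and semicontinuity playing the role they have for affine surface area \cite{LR}.

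Section \ref{sec:sharp} shows that the restriction $d\ge4$ is sharp for $p<2$, and that the variational problem can be infinite when $(p,d)=(2,4)$. Costs with $p>2$ are not treated.

\section{Notations and preliminaries}

Throughout, $1<p\le2$ and $q=p/(p-1)\ge2$.

$\A$: the real-valued convex functions on $\R^d$, with locally uniform convergence.

$\A_L$: the compact set of $L$-Lipschitz $h\in\A$ with $h(0)=0$.

$h'$, $D^2h$: any Borel selection of $\partial h$, and the Alexandrov Hessian of $h$.

$B_R$: the open ball of radius $R$ centred at the origin.

$c,C$: positive constants that do not depend on the sample sizes.

For $\alpha,\beta\in P_p(\R^d)$ we have the barycentric formula \cite[Theorem 2.1]{ACJ}
\begin{equation}\label{eq:bary}
W(\alpha,\beta)=\min_{X\sim\alpha,\ Y\sim\beta}\|X-E(Y|X)\|_p
\end{equation}
and the Lipschitz stability \cite{KKRW}, \cite[Section 5]{Ruan}
\begin{equation}\label{eq:lip}
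|W(\alpha,\beta)-W(\alpha',\beta')|\le W_p(\alpha,\alpha')+W_p(\beta,\beta').
\end{equation}
Since $h(X)-h(Y)\le h'(X)\cdot(X-Y)$, formula \eqref{eq:bary} gives, for Lipschitz $h\in\A$,
\begin{equation}\label{eq:weak}
\int h\,d(\alpha-\beta)\le W(\alpha,\beta)\,\|h'\|_{L^q(\alpha)}.
\end{equation}

\begin{definition}\label{def:reg}
A probability $\mu=\rho\,dx$ is \textbf{regular} if it is carried by a connected open set $\Omega$ on which $\rho$ and $1/\rho$ are locally bounded, and the space
\[
H^1(\mu)=\Bigl\{v\in H^1_{loc}(\Omega):\int(v^2+|\nabla v|^2)\,d\mu<\infty\Bigr\}
\]
embeds compactly in $L^2(\mu)$.
\end{definition}

By Rellich's theorem this holds if $\Omega$ is a bounded Lipschitz domain and $c\le\rho\le C$ on $\Omega$. It also holds if $\rho$ is positive and continuous on $\R^d$ and $\mu$ satisfies a logarithmic Sobolev inequality, since that inequality makes $v^2$ uniformly integrable on bounded subsets of $H^1(\mu)$.

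For regular $\mu$ there are an orthonormal basis $e_0=1,e_1,\dots$ of $L^2(\mu)$ and numbers $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots\to\infty$ with
\begin{equation}\label{eq:eig}
\int\nabla v\cdot\nabla e_j\,d\mu=\lambda_j\int ve_j\,d\mu,\qquad v\in H^1(\mu).
\end{equation}
In particular $\mu$ satisfies a Poincar\'e inequality. Hence it has moments of all orders, and its products satisfy the same inequality \cite[Chapter 4]{BGL}. By truncation, a locally Lipschitz function on $\Omega$ with gradient in $L^2(\mu)$ belongs to $H^1(\mu)$.

Let $\mu$ be regular and $\eta\in P_2(\R^d)$. By \cite{McC95}, exactly one coupling of $\mu$ and $\eta$ has cyclically monotone support, and it is induced by the gradient of a convex function $f$. This function is finite on $\Omega$, so it lies in $H^1(\mu)$. We normalize $\int f\,d\mu=0$ and call $f$ the \emph{Brenier potential} from $\mu$ to $\eta$. Cyclical monotonicity passes to weak limits. So if $\eta_j\to\eta$ weakly with bounded second moments, the Brenier potentials converge weakly in $H^1(\mu)$, hence strongly in $L^2(\mu)$.

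Let $(X_i)$ and $(Y_j)$ be independent i.i.d.\ sequences with laws $\mu$ and $\nu$. Let $\mu_m,\nu_n$ be their empirical measures, with $\mu_\infty=\mu$ and $\nu_\infty=\nu$. We fix sizes $m=m_k$, $n=n_k$ in $\mathbb N\cup\{\infty\}$, not both infinite, with
\[
N=(1/m+1/n)^{-1}\to\infty\quad\text{as }k\to\infty .
\]
The index $k$ is usually suppressed, and $\hW=W(\mu_m,\nu_n)$. By \eqref{eq:lip} and $p\le2$, $\hW$ is an $N^{-1/2}$-Lipschitz function of the sample points for the Euclidean norm. For regular marginals the Poincar\'e inequality gives
\begin{equation}\label{eq:var}
\Var\hW\le C/N.
\end{equation}

\section{The normalized displacement}

The first lemma is deterministic. It says that a single vector is monotonically coupled with both marginals.

\begin{lemma}[\textbf{Conjugate relation}]\label{lm:conj}
Let $\alpha,\beta\in P_p(\R^d)$ and $w=W(\alpha,\beta)>0$. Let $(X,Y)$ be optimal in \eqref{eq:bary}, and put
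\[
Z=E(Y|X),\qquad \xi=w^{1-p}|X-Z|^{p-2}(X-Z),
\]
so that $\|\xi\|_q=1$ and $E\,\xi\cdot(X-Y)=w$. Then

$(i)$ the laws of $(X,\xi)$ and $(Y,\xi)$ have cyclically monotone supports;

$(ii)$ there is $\psi\in\A\cap C^1$ such that $\nabla\psi(X)=\xi$ and $|\nabla\psi(Y)|\le|\xi|$ a.s., and
\begin{equation}\label{eq:key}
\int\psi\,d(\alpha-\beta)\ge\frac wp+\frac wq\int|\nabla\psi|^qd\beta;
\end{equation}

$(iii)$ for every bounded Borel vector field $u$ and every $s>0$,
\[
0\le W\bigl((\id+su)_\#\alpha,\beta\bigr)-w-sE\,\xi\cdot u(X)\le C_p\,s^pw^{1-p}\|u\|_\infty^p .
\]
\end{lemma}

\begin{proof}
\textbf{1}. The conditional mean, as an element of $L^p(\alpha)$, depends affinely on the coupling. The first order condition in \eqref{eq:bary} is therefore
\begin{equation}\label{eq:foc}
E\,\xi\cdot Y'\le E\,\xi\cdot Y\quad\text{for every coupling }(X,Y')\text{ of }\alpha,\beta.
\end{equation}
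Every coupling of the law of $\xi$ with $\beta$ arises in this way, by gluing. So $(Y,\xi)$ is an optimal transport plan, and there is a proper l.s.c.\ convex $\varphi$ with $Y\in\partial\varphi^*(\xi)$ a.s. This closed convex set is determined by $X$, so it contains $Z$. Since $X=Z+w|\xi|^{q-2}\xi$, we obtain $\xi\in\partial\psi(X)$, where
\[
\psi(x)=\sup_z\Bigl\{x\cdot z-\varphi^*(z)-\frac wq|z|^q\Bigr\}.
\]
The supremum is attained at a unique point, so $\psi\in\A\cap C^1$. This proves $(i)$.

\textbf{2}. We have $\psi(X)-\varphi(Y)=\xi\cdot(X-Y)-\frac wq|\xi|^q$. Evaluating the supremum at its maximizer gives $\psi\le\varphi-\frac wq|\nabla\psi|^q$. With the convexity of $\psi$, these yield
\[
\xi\cdot(X-Y)\ge\psi(X)-\psi(Y)\ge\xi\cdot(X-Y)-\frac wq|\xi|^q+\frac wq|\nabla\psi(Y)|^q .
\]
Hence $|\nabla\psi(Y)|\le|\xi|$. The bounds $\nabla\psi(0)\cdot x\le\psi(x)-\psi(0)\le\nabla\psi(x)\cdot x$ show that $\psi$ is integrable for $\alpha$ and $\beta$. Taking expectations gives \eqref{eq:key}.

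\textbf{3}. Put $X^s=X+su(X)$. Let $(X^s,Y')$ be optimal for the perturbed problem, with $Y'$ conditionally independent of $X$ given $X^s$. By H\"older's inequality and \eqref{eq:foc}, the perturbed distance is at least $E\,\xi\cdot(X^s-Y')\ge w+sE\,\xi\cdot u(X)$. It is at most $\|X-Z+su(X)\|_p$, because the law of $Z$ lies in $P_{\le\beta}$. The upper bound in $(iii)$ now follows from the inequalities $|a+b|^p\le|a|^p+p|a|^{p-2}a\cdot b+C_p|b|^p$ and $t^{1/p}\le1+(t-1)/p$.
\end{proof}

Apply the lemma to $(\mu_m,\nu_n)$, with a measurable choice of optimal coupling. We write $\Gamma(dx,dy,dz)$ for the law of $(X,Y,\xi)$ and $\hat\eta$ for its last marginal. Both are random measures. If $\hW=0$ we set $\xi=0$ and $\psi=0$.

\begin{lemma}[\textbf{Self-averaging}]\label{lm:self}
Let $\mu,\nu$ be regular and $\sqrt N\,E\hW\to\infty$. Every subsequence has a further subsequence along which, almost surely, $\hat\eta$ converges weakly to a deterministic $\eta$ with $\int|z|^qd\eta\le1$, and
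\[
\int z\cdot u(x)\,d\Gamma\to\int\nabla g\cdot u\,d\mu,\qquad
\int z\cdot u(y)\,d\Gamma\to\int\nabla f\cdot u\,d\nu
\]
for all $u\in C_c(\R^d;\R^d)$. Here $g,f$ are the Brenier potentials from $\mu,\nu$ to $\eta$.
\end{lemma}

\begin{proof}
\textbf{1}. The sequence $t=E\hW$ is bounded. For $u\in C_c^\infty$ and $0<s\le1$ put
\[
M(u)=\int z\cdot u(x)\,d\Gamma,\qquad
M_s=\frac{W((\id+stu)_\#\mu_m,\nu_n)-\hW}{st}.
\]
The numerator is a $CN^{-1/2}$-Lipschitz function of the sample, so $\Var M_s\le C/(s^2t^2N)\to0$. By \eqref{eq:var}, $P(\hW\ge t/2)\to1$. On that event $|M_s-M(u)|\le Cs^{p-1}$ by Lemma \ref{lm:conj}$(iii)$. Since $s$ is arbitrary and $|M(u)|\le\|u\|_\infty$, we get $\Var M(u)\to0$.

\textbf{2}. Take a countable family of such $u$ that is dense in $L^2(\mu;\R^d)$. Along a subsequence, almost surely, each $M(u)$ converges to a constant $\ell(u)$, and $\mu_m\to\mu$, $\nu_n\to\nu$ weakly. Fix such an outcome. The sequence $\Gamma$ is tight, and $z$ is uniformly integrable under it.

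By Lemma \ref{lm:conj}$(i)$, under any limit point we have $z=\nabla g(x)=\nabla f(y)$, where $g,f$ are the Brenier potentials onto the last marginal $\eta$. Moreover $\int\nabla g\cdot u\,d\mu=\ell(u)$ for $u$ in the family. So $\nabla g$ depends neither on the outcome nor on the limit point. The same is then true of $\eta=(\nabla g)_\#\mu$, and hence of $f$.
\end{proof}

\section{Linearization}

For a function $F$ of the sample and $u\in C_c(\R^d;\R^d)$ define
\[
D_uF=\frac1{\sqrt m}\sum_{i=1}^mu(X_i)\cdot\nabla_{X_i}F,\qquad
D_u'F=\frac1{\sqrt n}\sum_{j=1}^nu(Y_j)\cdot\nabla_{Y_j}F.
\]
If a sample size is infinite, the corresponding variables and operator are absent. The next lemma shows that these collective derivatives control the variance of a symmetric function.

\begin{lemma}\label{lm:spec}
Let $\mu,\nu$ be regular. Let $F=F_k\in L^2$ be symmetric in the $X_i$, symmetric in the $Y_j$, and of class $H^1$ in each variable, with $E|\nabla F|^2\le C$. If $D_uF\to0$ and $D_u'F\to0$ in $L^2$ for every $u$, then $\Var F\to0$.
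\end{lemma}

\begin{proof}
\textbf{1}. Let $(e_j)$ and $(\tilde e_j)$ be the bases \eqref{eq:eig} for $\mu$ and $\nu$. Expand $F$ in the tensor product basis, and give each basis element the sum of the eigenvalues of its factors as weight. Then $E|\nabla F|^2$ is the weighted sum of the squared coefficients. So the elements of weight above $K$ contribute at most $C/K$ to $\Var F$.

The other non-constant elements form a number of permutation orbits that is bounded in terms of $K$. By symmetry, the projection of $F$ on the span of one orbit is a multiple of
\[
H=m^{-r/2}n^{-s/2}\sum e_{a_1}(X_{i_1})\cdots e_{a_r}(X_{i_r})\,\tilde e_{b_1}(Y_{j_1})\cdots\tilde e_{b_s}(Y_{j_s}).
\]
Here $r+s\ge1$, the $a$'s and $b$'s are fixed positive integers, and the sum is over distinct $i$'s and distinct $j$'s. Since $\|H\|_2$ has a positive finite limit, it suffices to prove $E(FH)\to0$.

\textbf{2}. Say $r\ge1$. Let $G$ be defined like $H$ with $a_1$ removed, and let $G_i$ be $G$ without the terms that involve $X_i$. Then
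\[
H=m^{-1/2}\sum_ie_{a_1}(X_i)G_i,\qquad \|G\|_2,\ \|G_i\|_2\le C,\qquad\|G-G_i\|_2\le Cm^{-1/2}.
\]
Applying \eqref{eq:eig} in the variable $X_i$ gives
\[
\lambda_{a_1}E(FH)=m^{-1/2}\sum_iE\bigl[\nabla_{X_i}F\cdot\nabla e_{a_1}(X_i)\,G_i\bigr].
\]
By the Cauchy--Schwarz inequality and the independence of $X_i$ and $G_i$, replacing $\nabla e_{a_1}$ by $u$ changes the right side by at most $C\|\nabla e_{a_1}-u\|_{L^2(\mu)}$. Replacing $G_i$ by $G$ then changes it by at most $C\|u\|_\infty m^{-1/2}$. What remains is $E(G\,D_uF)$, which tends to zero. Finally let $u\to\nabla e_{a_1}$ in $L^2(\mu)$.
\end{proof}

\begin{theorem}[\textbf{Asymptotic linearity}]\label{thm:lin}
Let $d\ge1$, let $\mu,\nu$ be regular, and suppose that
\begin{equation}\label{eq:div}
\sqrt N\,E\hW\to\infty .
\end{equation}
Let $g_k,f_k$ be the Brenier potentials from $\mu,\nu$ to $\eta_k=E\hat\eta$. Then
\[
\sqrt N\Bigl[\hW-E\hW-\int g_k\,d\mu_m+\int f_k\,d\nu_n\Bigr]\to0\quad\text{in }L^2 .
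\]
Consequently the $W_2$ distance between the law of $\sqrt N(\hW-E\hW)$ and
\[
\mathcal N\Bigl(0,\ \frac Nm\int g_k^2\,d\mu+\frac Nn\int f_k^2\,d\nu\Bigr)
\]
tends to zero. Conversely, if $\sqrt N(\hW-E\hW)$ has a non-degenerate normal limit, then \eqref{eq:div} holds.
\end{theorem}

\begin{proof}
It suffices to argue along a subsequence given by Lemma \ref{lm:self} on which $N/m$ converges. There $\eta_k\to\eta$, so $g_k\to g$ in $L^2(\mu)$ and $f_k\to f$ in $L^2(\nu)$. We may thus replace $g_k,f_k$ by $g,f$.

Almost surely $\hW$ is differentiable at the sample. Suppose $\hW>0$, move the points of one sample by $\id+su$, and keep the optimal coupling. This bounds the new distance by $\|X+su(X)-Z\|_p$, respectively by $\|X-E(Y+su(Y)|X)\|_p$. These bounds are differentiable and exact at $s=0$, so
\[
\sqrt m\,D_u\hW=\int z\cdot u(x)\,d\Gamma,\qquad \sqrt n\,D_u'\hW=-\int z\cdot u(y)\,d\Gamma .
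\]
If $\hW=0$, both sides of each identity vanish.

Let $F=\sqrt N[\hW-\int g\,d\mu_m+\int f\,d\nu_n]$. Then $E|\nabla F|^2\le4$ and
\[
D_uF=\sqrt{N/m}\,\Bigl[\int z\cdot u(x)\,d\Gamma-\int\nabla g\cdot u\,d\mu_m\Bigr]\to0\quad\text{in }L^2,
\]
by Lemma \ref{lm:self}, bounded convergence and the law of large numbers. Likewise $D_u'F\to0$. Lemma \ref{lm:spec} gives $\Var F\to0$, which is the first assertion. The second follows from the classical central limit theorem. The converse holds because $\sqrt N(\hW-E\hW)\ge-\sqrt N\,E\hW$.
\end{proof}

\section{Sharp rates for equal marginals}

From here until Section \ref{sec:test}, $\mu=\nu=\rho\,dx$ is regular. Put
\[
\gamma=\min\Bigl\{\frac12,\frac2d\Bigr\},\qquad
r_l=\begin{cases}l^{-\gamma},&d\ne4,\\ \sqrt{\log(1+l)/l},&d=4,\end{cases}
\qquad \zeta=\frac{\mu_m-\nu_n}{r_N}.
\]
The potential $\psi$ is controlled only through the $L^q$ norm of its gradient. To truncate it we need a bound that improves on functions with small support. Let
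\[
\HH=\{f_1-f_2+b:\ f_1,f_2\in\A_1,\ |b|\le1\}.
\]

\begin{lemma}\label{lm:rad}
Let $0<\theta<1-\gamma$ and $1\le s<\infty$. Let $(x_i)$ be at most $l$ distinct points of $B_1$, and let $\varepsilon_i$ be independent random signs. Then, with $0/0=0$,
\[
\Bigl\|\sup_{h\in\HH}\frac{|\sum_i\varepsilon_ih(x_i)|}{\#\{i:h(x_i)\ne0\}^{\theta}}\Bigr\|_s\le C_{d,\theta,s}\,l^{1-\theta}r_l .
\]
\end{lemma}

\begin{proof}
The right side increases with $l$, so we may assume that there are exactly $l$ points. Let $\lambda$ be the uniform probability on them. Fix $a\in(2,\infty)$ with $\theta<1-\gamma-1/a$.

\textbf{1}. We claim that $\HH$ has nested partitions $\mathcal P_j$, with $\mathcal P_0$ trivial and $\log\#\mathcal P_j\le C2^j$, such that the $L^a(\lambda)$-diameter $d_j(h)$ of the cell containing $h$ satisfies
\begin{equation}\label{eq:part}
d_j(h)\le C2^{-2j/d},\qquad\text{and}\qquad\sum_j2^jd_j(h)^2\le C\quad\text{if }d=4.
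\end{equation}
It is enough to do this for $\A_1$. If $d\ne4$, it follows from Bronshtein's bound $C\epsilon^{-d/2}$ on the $\epsilon$-entropy of $\A_1$ for the uniform norm on $B_1$ \cite{Bro}.

Let $d=4$. Optimal transport from the uniform law on $B_1$ to $\lambda$ provides $\phi\in\A_1$ and disjoint sets $C_i\subset\partial\phi(x_i)\cap B_1$ of volume $|B_1|/l$. For $f\in\A_1$ let
\[
Qf(y)=\min_x\{f(x)+\phi(x)+|x-y|^2/2\}.
\]
These functions lie in a fixed ball of $W^{2,2}(B_3)$, since $|Qf(0)|\le2$, $|\nabla Qf|\le2$ and $0\le D^2Qf\le I$. For $y\in x_i+f'(x_i)+C_i\subset B_3$, the unique minimizer is $x_i$. So these sets are disjoint, and on the $i$-th one $(f-\tilde f)(x_i)\le(Qf-Q\tilde f)(y)$ for every $\tilde f\in\A_1$. Exchanging $f$ and $\tilde f$, we obtain
\[
\|f-\tilde f\|_{L^a(\lambda)}\le C\|Qf-Q\tilde f\|_{L^a(B_3)}.
\]
A ball of $W^{2,2}(B_3)$ has $\epsilon$-entropy $O(\epsilon^{-2})$ in $L^a(B_3)$ \cite{BS}. By \cite[Theorem 4.1.4]{Tal}, a Hilbert ball with this entropy for a second norm has nested partitions of cardinality at most $2^{2^j}$ whose diameters in that norm satisfy $\sum_j2^jd_j^2\le C$ at every point. Pulling them back by $Q$ proves the claim.

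\textbf{2}. For $1/l\le\delta\le1$ let $\HH_\delta=\{h\in\HH:\lambda(h\ne0)\le\delta\}$, and take $j_0$ with $2^{j_0}\le\delta l<2^{j_0+1}$. A difference $v$ of two elements of $\HH_\delta$ satisfies
\[
\|v\|_{L^2(\lambda)}\le(2\delta)^{1/2-1/a}\|v\|_{L^a(\lambda)},\qquad
\|v\|_{L^1(\lambda)}\le(2\delta)^{1-1/a}\|v\|_{L^a(\lambda)}.
\]
Chain from $0$ along the partitions up to level $j_0$, with representatives chosen in $\HH_\delta$, and bound the remainder in $L^1(\lambda)$. This gives
\begin{align*}
E\sup_{h\in\HH_\delta}\Bigl|\frac1l\sum_i\varepsilon_ih(x_i)\Bigr|
&\le C\delta^{-1/a}\sup_h\Bigl[\sqrt{\delta/l}\,\sum_{j\le j_0}2^{j/2}d_j(h)+\delta\,d_{j_0}(h)\Bigr]\\
&\le C\delta^{1-\gamma-1/a}r_l,
\end{align*}
by \eqref{eq:part} and, for $d=4$, the Cauchy--Schwarz inequality. Kahane's inequality gives the same bound in $L^s$. Divide by $\delta^\theta$ and sum over dyadic $\delta$.
\end{proof}

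\begin{lemma}\label{lm:tail}
Let $0<\theta<1-\gamma$. For $R\in\{0,1,2,4,\dots\}$ there are random variables $\Xi_R$ such that
\[
\Bigl|\int_{|x|\ge R}h\,d\zeta\Bigr|\le\Xi_R\,\bigl[(\mu_m+\nu_n)(h\ne0)\bigr]^\theta\quad\text{for all }h\in\HH,
\]
and $\epsilon_R=\sup_kE\,\Xi_R$ is finite and tends to $0$ as $R\to\infty$.
\end{lemma}

\begin{proof}
Let $l=\min\{m,n\}$, so that $N\le l\le2N$. Draw $l$ points without replacement from each sample, or independently from $\mu$ if its size is infinite. This produces two independent i.i.d.\ samples. Let $\mu',\nu'$ be their empirical measures and $\lambda=\mu'+\nu'$.

Fix $\theta'\in(\theta,1-\gamma)$ and $s=1/(1-\theta)$. With $A_0=B_1$ and $A_j=B_{2^j}\setminus B_{2^{j-1}}$, put
\[
S_j=\sup_{h\in\HH}\ \lambda(A_j\cap\{h\ne0\})^{-\theta'}\Bigl|\int_{A_j}h\,d(\mu'-\nu')\Bigr|.
\]
Swapping the $i$-th points of the two samples at random preserves their joint law and $\lambda$. Also $2^{-j}h(2^j\,\cdot)\in\HH$. So Lemma \ref{lm:rad} gives $\|S_j\|_{2s}\le C2^jr_l$.

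Let $S$ be the sum of $S_j\lambda(A_j)^{\theta'-\theta}$ over the $A_j$ contained in $\{|x|\ge R\}$. Then $\|S\|_s\le Cr_l\sum2^j\mu(A_j)^c$, the sum being over the same indices. This is the tail of a convergent series, because $\mu$ has all moments. Moreover
\[
\Bigl|\int_{|x|\ge R}h\,d(\mu'-\nu')\Bigr|\le S\,\lambda(h\ne0)^\theta .
\]
Take the expectation $E'$ over the draw only. Since $E'\mu'=\mu_m$ and $E'\nu'=\nu_n$, H\"older's inequality proves the lemma with $\Xi_R=(E'S^s)^{1/s}/r_N$.
\end{proof}

Let $\psi$ be the potential of Lemma \ref{lm:conj} for $(\mu_m,\nu_n)$. For $L\ge2$ put
\[
\psi_L(x)=\inf_y\{\psi(y)+L|x-y|\}.
\]
This function is convex and $L$-Lipschitz, and it increases to $\psi$ with $L$. Where $|\nabla\psi|\le L$, we have $\psi_L=\psi$ and we may choose $\psi_L'=\nabla\psi$. Then $|\psi_L'|\le|\nabla\psi|$ everywhere.

\begin{theorem}[\textbf{Sharp rates}]\label{thm:rate}
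Let $\mu=\nu$ be regular.

$(i)$ If $p\gamma<1$, then $E\hW\le Cr_N$. Moreover, with probability tending to one,
\begin{equation}\label{eq:trunc}
\Bigl|\int(\psi-\psi_L)\,d\zeta\Bigr|\le C\,\Xi_0L^{-c}\quad\text{for all }L\ge2 .
\end{equation}

$(ii)$ If $d\ge4$, then $E\hW\ge cr_N$ for large $N$. In particular \eqref{eq:div} holds.
\end{theorem}

\begin{proof}
\textbf{1}. Since $p\gamma<1$, we can fix $\theta\in(1/q,1-\gamma)$ in Lemma \ref{lm:tail}. Choose $R_0\ge1$ with $\mu(B_{R_0})>1/2$. We have $\mu_m(|\nabla\psi|>2)\le1/4$. So with probability tending to one, all $\psi_L$ with $L\ge2$ agree at some point of $B_{R_0}$, and then $(\psi_{2L}-\psi_L)/(3LR_0)\in\HH$. By Lemma \ref{lm:conj}$(ii)$,
\[
(\mu_m+\nu_n)(\psi_{2L}\ne\psi_L)\le(\mu_m+\nu_n)(|\nabla\psi|>L)\le2L^{-q}.
\]
Hence $|\int(\psi_{2L}-\psi_L)\,d\zeta|\le C\Xi_0L^{1-q\theta}$, and a dyadic sum gives \eqref{eq:trunc}.

Also $|\int\psi_2\,d\zeta|\le C\Xi_0$. So \eqref{eq:key} gives $\hW\le C\Xi_0r_N$ on the same event. The median of $\hW$ is thus $O(r_N)$, and by \eqref{eq:var} so is its mean.

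\textbf{2}. We turn to $(ii)$. Fix an open cube $K$ with closure in $\Omega$, and let $\mathcal B$ be the set of $v\in C_c^2(K)$ with $\|v\|_{C^2}\le1$. For $v\in\mathcal B$ the function $\frac12\sqrt{1+|x|^2}+cv$ is convex and $1$-Lipschitz. With $l=\min\{m,n\}$, inequality \eqref{eq:weak} and Jensen's inequality give
\begin{equation}\label{eq:low}
E\hW\ge c\,E\sup_{v\in\mathcal B}\Bigl|\int v\,d(\mu_l-\mu)\Bigr| .
\end{equation}
If $d\ge5$, cut $K$ into about $l$ equal cubes. Each contains no sample point with probability at least $c$. Placing a smooth bump of height $cl^{-2/d}$ in each empty cube shows that the right side is at least $cl^{-2/d}$.

\textbf{3}. Let $d=4$. Fix a non-zero $\chi\in C_c^\infty(K)$. Put $s=l^{-1/2}$ and $\omega=\sqrt l\,\chi\,(\mu_l-\mu)$. Let $G$ be the kernel of $(1-\Delta)^{-1}e^{s\Delta}$, and set
\[
U=G*\omega,\qquad V=(1-\Delta)^{-1}U.
\]
We have $\|G\|_1=1$. The Plancherel and Hausdorff--Young inequalities give $\|G\|_2^2\asymp\log l$ and $\|G\|_4^4\le Cl$. Therefore
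\begin{align*}
E\|U\|_2^2&=\|G\|_2^2\int\chi^2d\mu-\|G*(\chi\rho)\|_2^2\asymp\log l,\\
E\|U\|_4^4&\le C\|G^2*(\chi^2\rho)\|_2^2+Cl^{-1}\|G\|_4^4\le C\log^2l .
\end{align*}
By elliptic regularity $\|V\|_{W^{2,4}}\le C\|U\|_4$. The space $W^{2,4}$ embeds in the real interpolation space $(W^{2,2},W^{2,\infty})_{1/2,\infty}$ \cite{DS}. So for each $T>0$ there is $V_T$ with
\[
\|V_T\|_{W^{2,\infty}}\le CT,\qquad\|V-V_T\|_{W^{2,2}}\le C\|U\|_4^2/T .
\]
Then
\[
\int e^{s\Delta}V_T\,d\omega=\int U\,(1-\Delta)V_T\,dx\ge\|U\|_2^2-C\|U\|_2\|U\|_4^2/T .
\]
If $T$ is a large multiple of $\sqrt{\log l}$, the right side has expectation at least $c\log l$. Taking $v=cT^{-1}\chi\,e^{s\Delta}V_T$ in \eqref{eq:low} gives $E\hW\ge c\sqrt{\log l/l}$.
\end{proof}

\section{The Monge--Amp\`ere limit of the empirical process}

For $f\in\A$ and an integrable $\varrho\ge0$ let
\[
J(f,\varrho)=\int\varrho^{1-2/d}(\det D^2f)^{1/d}dx,\qquad J(f)=J(f,\rho).
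\]
This is concave and positively homogeneous in $f$. We recall that
\begin{equation}\label{eq:area}
\int_KF(\nabla f)\det D^2f\,dx\le\int_{\partial f(K)}F\,dz
\end{equation}
for Borel $F\ge0$ and open $K$ \cite{McC97}. If $f$ is Lipschitz, then $\det D^2f$ is integrable, so $J(f)<\infty$ by H\"older's inequality and the moments of $\mu$.

To avoid repeated extractions, we take limits in $k$ along a free ultrafilter $\U$. The constant $\kappa$ below may depend on $\U$, but it will cancel in the central limit theorem.

\begin{lemma}[\textbf{Local suprema}]\label{lm:loc}
Let $d\ge4$. There is $\kappa\in[0,\infty)$ with the following property. For $f\in\A$, $R>0$ and every small neighbourhood $V$ of $f$ in $\A$, the variable $\sup_{h\in V}\int_{B_R}h\,d\zeta$ converges in probability along $\U$ to a constant $c_V$, and
\[
\inf_Vc_V=\kappa J(f,\rho\one_{B_R}).
\]
\end{lemma}

\begin{proof}
\textbf{1}. Let $\varrho\ge0$ be integrable with bounded support. Let $\Pi,\Pi'$ be independent Poisson processes with intensities $m\varrho$ and $n\varrho$, and put $\zeta^\varrho=(\Pi/m-\Pi'/n)/r_N$. A quotient with infinite denominator is read as $\varrho\,dx$. Define
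\[
\Phi(f,\varrho)=\inf_{V\ni f}\ \lim_{\U}\ E\sup_{h\in V}\int h\,d\zeta^\varrho\ \ge0.
\]
The functions in a small $V$ are uniformly bounded and uniformly Lipschitz on $B_R$. So Poissonizing the sample sizes changes $\sup_V\int_{B_R}h\,d\zeta$ by $O(N^{-1/2}/r_N)=o(1)$ in $L^1$. By the Efron--Stein inequality its standard deviation obeys the same bound. It therefore suffices to prove that $\Phi=\kappa J$.

The following properties come from the definition.

(a) In $f$, the functional $\Phi$ is upper semicontinuous, positively homogeneous and superadditive. For the last point, note that a neighbourhood of $f_1+f_2$ contains a sum of neighbourhoods.

(b) In $\varrho$, it is increasing and subadditive, because $\zeta^{\varrho+\varrho'}$ is the sum of the independent centred processes $\zeta^\varrho$ and $\zeta^{\varrho'}$.

(c) For an invertible affine map $T$, we have $\Phi(f\circ T,|\det T|\,\varrho\circ T)=\Phi(f,\varrho)$.

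(d) If $\varrho$ is supported in $B_R$, then $\Phi(f,\varrho)\le C_{f,R}\|\varrho\|_1^{1-2/d}$. This follows from symmetrization and Lemma \ref{lm:rad}, applied given the points, since $r_{\delta l}/r_l\to\delta^{-2/d}$.

By (b) and (d), $\Phi(f,\cdot)$ is continuous on the nonnegative functions in $L^1(B_R)$. So is $J(f,\cdot)$, by \eqref{eq:area} and H\"older's inequality.

\textbf{2}. We prove a gluing inequality. Let $K_i$ be finitely many closed cubes, contained in disjoint open cubes $U_i$. Let $f,f_i\in\A$, and suppose that $f-f_i$ is uniformly convex on $U_i$. Then
\begin{equation}\label{eq:glue}
\Phi(f,\varrho)\ge\sum_i\Phi(f_i,\varrho\one_{K_i}).
\end{equation}
By (b) we may assume that $\varrho$ vanishes outside $\bigcup K_i$. Take smooth $b_i$ with $|b_i|\le1$, equal to $1$ on $K_i$ and to $-1$ outside a compact subset of $U_i$. For small $s>0$, the function $f-f_i+sb_i$ is convex on $U_i$. Given $h_i\in\A$ with $|h_i-f_i|\le s$ on $U_i$, put
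\[
h=\max\{f,\ h_i+f-f_i+sb_i\}\ \text{ on }U_i,\qquad h=f\ \text{ elsewhere}.
\]
Near $\partial U_i$ we have $h=f$, so $h$ is locally convex, hence convex. Also $|h-f|\le2s$. On $K_i$ the difference $h-h_i$ is a fixed function, whose integral against $\zeta^\varrho$ has mean zero. Optimizing over the $h_i$ and letting $s\to0$ gives \eqref{eq:glue}.

\textbf{3}. For a positive definite matrix $A$ let $P_A(x)=x\cdot Ax/2$, and put $\kappa=\Phi(P_I,\one_{[0,1]^d})$. Use \eqref{eq:glue} with $f=P_I$ and $f_i=(1-\tau)P_I$, and let $\tau\to0$. Together with (b), this shows that $K\mapsto\Phi(P_I,\one_K)$ is additive on disjoint closed cubes. By continuity it is additive on cubes with disjoint interiors. Being translation invariant, it equals $\kappa|K|$ on finite unions of dyadic cubes, and then on all bounded measurable sets.

Given $A$ and $a>0$, take $T=tA^{1/2}$ with $\det T=a$. Then (c) reads $t^2\Phi(P_A,a\one_K)=\kappa a|K|$, that is,
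\[
\Phi(P_A,a\one_K)=\kappa\,a^{1-2/d}(\det A)^{1/d}|K|.
\]

\textbf{4}. Let $f$ be smooth with $D^2f>0$, and let $\tau>0$. Consider $\varrho=\sum a_i\one_{K_i}$, where the $K_i\subset B_R$ are disjoint closed cubes. If they are small enough, there are matrices $A_i$ with $(1-\tau)A_i<D^2f<(1+\tau)A_i$ near $K_i$. By \eqref{eq:glue}, (b), and \eqref{eq:glue} again,
\[
(1-\tau)\sum_i\Phi(P_{A_i},a_i\one_{K_i})\le\Phi(f,\varrho)\le\sum_i\Phi(f,a_i\one_{K_i})\le(1+\tau)\sum_i\Phi(P_{A_i},a_i\one_{K_i}).
\]
By Step 3, $\kappa J(f,\varrho)$ lies between the same outer bounds. Such $\varrho$ are dense and $\tau$ is arbitrary, so $\Phi(f,\cdot)=\kappa J(f,\cdot)$.

\textbf{5}. For general $f\in\A$ let $f_\epsilon=f*\chi_\epsilon+\epsilon P_I$, with $\chi_\epsilon$ a standard mollifier. Then $D^2f_\epsilon\to D^2f$ a.e., and $\det D^2f_\epsilon$ is bounded in $L^1_{loc}$ by \eqref{eq:area}. So the $d$-th roots converge in $L^{d/2}_{loc}$, and $J(f_\epsilon,\varrho)\to J(f,\varrho)$. Upper semicontinuity gives $\Phi(f,\varrho)\ge\kappa J(f,\varrho)$.

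For the converse, let $K$ be a closed cube inside an open cube $K'$. For small $|y|$, (b) and (c) give $\Phi(f(\cdot-y),a\one_{K'})\ge\Phi(f,a\one_K)$. Now $f*\chi_\epsilon$ is a limit of convex combinations of such translates. By (a) and Step 4,
\[
\Phi(f,a\one_K)\le\Phi(f_\epsilon,a\one_{K'})=\kappa J(f_\epsilon,a\one_{K'}).
\]
Let $\epsilon\to0$ and shrink $K'$ to $K$. Subadditivity and continuity in $\varrho$ then give $\Phi\le\kappa J$.
\end{proof}

\section{Central limit theorem}

\subsection{The case of equal marginals}

In this subsection $\|\cdot\|_q$ is the norm of $L^q(\mu)$. Let
\begin{equation}\label{eq:Lam}
\Lambda=\sup\{J(f):\ f\in\A\text{ Lipschitz},\ \|\nabla f\|_q\le1\}\in(0,\infty].
\end{equation}

\begin{theorem}[\textbf{Null central limit theorem}]\label{thm:clt}
Let $1<p\le2$, $d\ge4$ and $(p,d)\ne(2,4)$. Let $\mu=\nu$ be regular. Then

$(i)$ $\Lambda<\infty$, and all maximizing sequences in \eqref{eq:Lam} with mean zero converge in $H^1(\mu)$ to the same convex function $f_*$, which satisfies $\|\nabla f_*\|_q=1$;

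$(ii)$ $\hat\eta$ converges weakly, in probability, to $\eta_*=(\nabla f_*)_\#\mu$;

$(iii)$ as $N\to\infty$, with no condition on the ratio $m/n$,
\begin{equation}\label{eq:exp}
\sqrt N\Bigl[\hW-E\hW-\int f_*\,d(\mu_m-\nu_n)\Bigr]\to0\quad\text{in }L^2,
\end{equation}
and therefore
\[
\sqrt N\,(\hW-E\hW)\to\mathcal N(0,\sigma^2)\ \text{ weakly},\qquad\sigma^2=\int f_*^2\,d\mu>0 .
\]
\end{theorem}

\begin{proof}
The assumptions give $p\gamma<1$. Fix $\U$, and let $o_P(1)$ refer to convergence in probability along $\U$. By Theorem \ref{thm:rate} and \eqref{eq:var},
\[
\hW/r_N=w+o_P(1)\quad\text{for some }w\in(0,\infty).
\]
We will also use that, for each $L$ and each continuous $\Psi$, almost surely
\begin{equation}\label{eq:ulln}
\sup_{h\in\A_L}\ \sup_{h'}\Bigl|\int\Psi(h')\,d\mu_m-\int\Psi(\nabla h)\,d\mu\Bigr|\to0,
\end{equation}
and likewise for $\nu_n$. Indeed, if $h_k\to h$ in $\A_L$ and $x_k\to x$ with $h$ differentiable at $x$, then $h_k'(x_k)\to\nabla h(x)$. So \eqref{eq:ulln} follows from the extended continuous mapping theorem and the compactness of $\A_L$. For the same reason $h\mapsto\int\Psi(\nabla h)\,d\mu$ is continuous on $\A_L$.

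\textbf{1}. We show that
\begin{equation}\label{eq:one}
\kappa J(f)\le w\|\nabla f\|_q\quad\text{for all }f\in\A_L .
\end{equation}
Fix a dyadic $R$. For $h$ in a small neighbourhood $V$ of $f$, let $\tilde h$ be the supremum of the affine functions supporting $h$ at points of $B_R$. Then $\tilde h=h$ on $B_R$, the function $\tilde h$ is $(L+1)$-Lipschitz, and $\tilde h/(L+1)\in\HH$. By \eqref{eq:weak} and Lemma \ref{lm:tail},
\[
\int_{B_R}h\,d\zeta\le\frac{\hW}{r_N}\|\tilde h'\|_{L^q(\mu_m)}+2(L+1)\Xi_R .
\]
Take the supremum over $V$, use \eqref{eq:ulln} and Lemma \ref{lm:loc}, and shrink $V$. Since $P(\Xi_R\le2\epsilon_R)\ge1/2$, we obtain
\[
\kappa J(f,\rho\one_{B_R})\le w\bigl(\|\nabla f\|_q^q+(L+1)^q\mu(B_R^c)\bigr)^{1/q}+4(L+1)\epsilon_R .
\]
Letting $R\to\infty$ gives \eqref{eq:one}.

\textbf{2}. Define
\[
\hat I(h)=\int h\,d\zeta-\frac wq\|\nabla h\|_q^q,\qquad I(h)=\kappa J(h)-\frac wq\|\nabla h\|_q^q .
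\]
For every closed $\mathcal S\subset\A_L$ we have
\begin{equation}\label{eq:two}
\sup_{\mathcal S}\hat I\le\sup_{\mathcal S}I+o_P(1).
\end{equation}
To see this, fix $R$ and $\epsilon>0$. By Lemma \ref{lm:loc}, each $f\in\mathcal S$ has a neighbourhood $V$ such that $c_V\le\kappa J(f)+\epsilon$ and $\|\nabla h\|_q^q\ge\|\nabla f\|_q^q-\epsilon$ on $V\cap\A_L$. Finitely many of these cover $\mathcal S$. The region $|x|\ge R$ contributes at most $2L\Xi_R$, which is small in probability for large $R$.

Now let $h_L=\psi_L-\psi_L(0)\in\A_L$. By \eqref{eq:key} and $|\psi_L'|\le|\nabla\psi|$,
\[
\int\psi\,d\zeta\ge\frac{\hW}{r_N}\Bigl(\frac1p+\frac1q\int|h_L'|^qd\nu_n\Bigr).
\]
With \eqref{eq:trunc} and \eqref{eq:ulln} this gives
\begin{equation}\label{eq:three}
\hat I(h_L)\ge\frac wp-C\Xi_0L^{-c}-o_P(1).
\end{equation}

\textbf{3}. By \eqref{eq:two} and \eqref{eq:three} with $L\to\infty$, the supremum of $I$ over Lipschitz convex functions is at least $w/p$. Hence $\kappa>0$, and \eqref{eq:one} gives $\Lambda\le w/\kappa<\infty$. On the other hand, with $s=\|\nabla h\|_q$,
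\[
I(h)\le\kappa\Lambda s-\frac wqs^q\le\frac wp\Bigl(\frac{\kappa\Lambda}w\Bigr)^p .
\]
So $\kappa\Lambda=w$ and $\sup I=w/p$. Moreover, if $I(h_j)\to w/p$, then $\|\nabla h_j\|_q\to1$ and $J(h_j)\to\Lambda$.

Let $(f_j)$ be a maximizing sequence in \eqref{eq:Lam} with mean zero. By concavity,
\[
\Lambda\,\|\nabla(f_i+f_j)/2\|_q\ge J((f_i+f_j)/2)\ge(J(f_i)+J(f_j))/2\to\Lambda .
\]
Since $L^q$ is uniformly convex, $(\nabla f_j)$ is a Cauchy sequence whose limit has norm one. By the Poincar\'e inequality $f_j$ converges in $H^1(\mu)$ to some $f_*$. Interlacing two maximizing sequences shows that $f_*$ is unique. As a limit of Brenier potentials, it is the Brenier potential from $\mu$ to $\eta_*$. This proves $(i)$. Note that $f_*$ does not depend on $\U$.

\textbf{4}. Fix a bounded Lipschitz $\Psi$ and $\tau>0$. Let
\[
\mathcal S=\Bigl\{h\in\A_L:\ \Bigl|\int\Psi(\nabla h)\,d\mu-\int\Psi\,d\eta_*\Bigr|\ge\tau\Bigr\}.
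\]
By Step 3, $\sup_{\mathcal S}I\le w/p-\epsilon$ for some $\epsilon>0$ that does not depend on $L$. So \eqref{eq:two}, \eqref{eq:three} and Markov's inequality give $\lim_\U P(h_L\in\mathcal S)\le CL^{-c}/\epsilon$.

We also have $\hat\eta=(\nabla\psi)_\#\mu_m$ and $\mu_m(h_L'\ne\nabla\psi)\le L^{-q}$. Using \eqref{eq:ulln} and letting $L\to\infty$, we find
\[
\lim_\U P\Bigl(\Bigl|\int\Psi\,d\hat\eta-\int\Psi\,d\eta_*\Bigr|>2\tau\Bigr)=0 .
\]
This holds for every free ultrafilter, so the ordinary limit is zero. This proves $(ii)$.

\textbf{5}. By $(ii)$, $\eta_k=E\hat\eta$ converges weakly to $\eta_*$. So the potentials $g_k=f_k$ of Theorem \ref{thm:lin} converge to $f_*$ in $L^2(\mu)$. That theorem applies by Theorem \ref{thm:rate}$(ii)$, and it gives \eqref{eq:exp}. The limit variance is $(N/m+N/n)\int f_*^2\,d\mu=\sigma^2$. It is positive because $\|\nabla f_*\|_q=1$.
\end{proof}

\begin{remark}
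We have $|t^p-1-p(t-1)|\le C(t-1)^2$ for $t\ge0$. Taking $t=\hW/E\hW$ shows that the projection cost $\hW^p$ of \cite{Ruan} satisfies
\[
\frac{\sqrt N\,(\hW^p-E\hW^p)}{p\,(E\hW)^{p-1}}\to\mathcal N(0,\sigma^2)\quad\text{weakly}.
\]
Its null fluctuations therefore have exact order $r_N^{p-1}N^{-1/2}$.
\end{remark}

\subsection{The uniform case}

Here \eqref{eq:Lam} becomes the problem that Cordero-Erausquin, Nazaret and Villani \cite{CNV} identified as dual to the sharp Sobolev inequality.

\begin{corollary}\label{cor:unif}
In Theorem \ref{thm:clt}, let $\mu$ be uniform on a bounded Lipschitz domain $\Omega$. Then $f_*$ is the Brenier potential from $\mu$ to the probability density
\[
\beta(z)\propto\Bigl(\frac{d-p}{d(p-1)}+|z|^q\Bigr)^{-d}.
\]
\end{corollary}

This density is the critical power of the Aubin--Talenti extremal. For $p=2$ it is a Student law with $d$ degrees of freedom.

\begin{proof}
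Write $\beta=b^{-d}/\int b^{-d}$, with $b=a+|z|^q$ and $a=(d-p)/(d(p-1))$. Under $\beta$, the variable $|z|^q/a$ has density proportional to $s^{d/q-1}(1+s)^{-d}$, whose mean is $1/a$. So $\int|z|^q\beta=1$ and $\int b^{1-d}=(a+1)\int b^{-d}$.

If $f$ is admissible in \eqref{eq:Lam}, H\"older's inequality and \eqref{eq:area} give
\[
\int_\Omega(\det D^2f)^{1/d}\le\Bigl(\int b^{1-d}\Bigr)^{1/d}\Bigl(\int_\Omega b(\nabla f)\Bigr)^{1-1/d}\le|\Omega|^{1-1/d}\int\beta^{1-1/d}.
\]
Let $\beta_L$ be $\beta$ conditioned on $B_L$. The Brenier potential $f_L$ onto $\beta_L$ has an $L$-Lipschitz convex extension, which is admissible. The Monge--Amp\`ere equation $\beta_L(\nabla f_L)\det D^2f_L=1/|\Omega|$ holds a.e.\ in $\Omega$ \cite{McC97}. Hence
\[
\int_\Omega(\det D^2f_L)^{1/d}=|\Omega|^{1-1/d}\int\beta_L^{1-1/d}.
\]
So $(f_L)$ is a maximizing sequence as $L\to\infty$, and $\eta_*=\beta\,dz$.
\end{proof}

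\subsection{The case of ordered marginals}\label{sec:test}

We now allow $\mu\ne\nu$. Suppose that we observe $n$ points from $\mu$ and $2n$ points from $\nu$. Split the latter into two samples $(Y_j)$ and $(Y_j')$ of size $n$, with empirical measures $\nu_n$ and $\nu_n'$.

Let $b=\lfloor\sqrt n\rfloor$. Take $b$ disjoint blocks of size $b$ in each of these two samples, and compute $W$ for each of the $b$ pairs of blocks. Let $\hat\sigma^2$ be $b/2$ times the sample variance of these values. Define
\[
T_n=\sqrt{\frac n2}\ \frac{W(\mu_n,\nu_n)-W(\nu_n',\nu_n)}{\hat\sigma}.
\]

\begin{theorem}[\textbf{Exact asymptotic level}]\label{thm:test}
Let $p,d$ be as in Theorem \ref{thm:clt}. Let $\nu$ be regular, with associated $f_*$ and $\sigma$. Let $0<\alpha\le1/2$, and let $z_\alpha$ be the upper $\alpha$-quantile of $\mathcal N(0,1)$. Then

$(i)$ $\sup_{\mu\cx\nu}P(T_n>z_\alpha)\to\alpha$, and $P(T_n>z_\alpha)\to\alpha$ when $\mu=\nu$;

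$(ii)$ $P(T_n>z_\alpha)\to1$ for every $\mu\in P_p(\R^d)$ that is not dominated by $\nu$;

$(iii)$ if $d\mu=(1+n^{-1/2}v)\,d\nu$ with $v$ bounded and $\int v\,d\nu=0$, then
\[
T_n\to\mathcal N\Bigl(\frac1{\sqrt2\,\sigma}\int f_*v\,d\nu,\ 1\Bigr)\quad\text{weakly}.
\]
\end{theorem}

\begin{proof}
\textbf{1}. Centre the $b$ block statistics and multiply them by $\sqrt{b/2}$. They are i.i.d. By \eqref{eq:exp}, their squares are uniformly integrable and their variance tends to $\sigma^2$. The weak law of large numbers gives $\hat\sigma\to\sigma$ in probability. This does not involve $\mu$.

\textbf{2}. Let $\mu\cx\nu$. By Strassen's theorem we can extend the $X_i$ to i.i.d.\ pairs $(X_i,Y_i'')$, independent of the other observations, with $Y_i''\sim\nu$ and $E(Y_i''|X_i)=X_i$.

For fixed $\nu_n$, the distance $W(\mu_n,\nu_n)$ is a convex function of $(X_1,\dots,X_n)$. Indeed, let $\iota$ be uniform on $\{1,\dots,n\}$. By \eqref{eq:bary}, $W(\mu_n,\nu_n)$ is the normalized $\ell^p$ distance from this vector to the convex set of vectors $(E(Y|\iota=i))_{i\le n}$ with $Y\sim\nu_n$. Jensen's inequality gives
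\[
W(\mu_n,\nu_n)\le E\bigl[W(\nu_n'',\nu_n)\,\big|\,(X_i),(Y_j)\bigr].
\]
Apply \eqref{eq:exp} to $W(\nu_n'',\nu_n)$ and to $W(\nu_n',\nu_n)$. Their means cancel, and so do the terms in $\nu_n$. With $\bar f(X_i)=E(f_*(Y_i'')|X_i)$ we obtain
\begin{equation}\label{eq:dom}
\hat\sigma T_n\le\frac1{\sqrt{2n}}\sum_{i=1}^n\bigl(\bar f(X_i)-f_*(Y_i')\bigr)+R_n .
\end{equation}
Conditional expectation is a contraction, so $\|R_n\|_2\to0$ uniformly in $\mu$.

The normalized sum is centred, and its variance lies in $[\sigma^2/2,\sigma^2]$. The variables $\bar f(X_1)^2\le E(f_*(Y_1'')^2|X_1)$ are uniformly integrable over all $\mu\cx\nu$. Lindeberg's theorem therefore applies along any sequence of such $\mu$. As $z_\alpha\ge0$, this gives $\limsup\sup_\mu P(T_n>z_\alpha)\le\alpha$. For $\mu=\nu$ we have equality in \eqref{eq:dom} with $\bar f=f_*$, so $T_n\to\mathcal N(0,1)$. This proves $(i)$.

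\textbf{3}. In $(ii)$, the difference of distances converges a.s.\ to $W(\mu,\nu)>0$ by \eqref{eq:lip}. Item $(iii)$ follows from the equality case of \eqref{eq:dom} and Le Cam's third lemma.
\end{proof}

By $(ii)$ the test detects every fixed violation of the order. By $(iii)$, at the scale $n^{-1/2}$ it responds to the single convex function $f_*$.

\section{Sharpness of the dimension assumption}\label{sec:sharp}

\begin{corollary}
Let $1<p<2$ and let $\mu=\nu$ be regular. Then $\sqrt N(\hW-E\hW)$ has a non-degenerate normal limit if and only if $d\ge4$.
\end{corollary}

\begin{proof}
For $d\ge4$ this is Theorem \ref{thm:clt}. For $d\le3$ we have $p\gamma<1$, so Theorem \ref{thm:rate} gives $E\hW\le CN^{-1/2}$. The necessary condition \eqref{eq:div} fails.
\end{proof}

When $(p,d)=(2,4)$, Theorem \ref{thm:rate}$(ii)$ still holds, so $\hW$ is asymptotically linear by Theorem \ref{thm:lin}. We do not prove that $N\Var\hW$ stays away from zero there. Theorem \ref{thm:clt} cannot extend to this case without a further assumption, as the following example shows.

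\begin{example}
Let $p=2$ and let $\mu$ be the standard Gaussian measure on $\R^4$. For large $R$, let $f$ be the radial convex function with radial derivative $\min\{(|x|-R)_+,1\}$. The shell $R+1/R<|x|<R+2/R$ has volume of order $R^2$. On it, $\rho\asymp e^{-R^2/2}$ and $\det D^2f\asymp R^{-6}$. Hence
\[
J(f)\ge cR^{1/2}e^{-R^2/4},\qquad\|\nabla f\|_{L^2(\mu)}\le Ce^{-R^2/4},
\]
and $\Lambda=\infty$.
\end{example}

\end{document}
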